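# Did it move? A short proof that sensor minimization is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberifar, Ghasemlou, Shell, and O'Kane proved that it is NP-hard to decide how few distinct sensor readings suffice to preserve the behavior of a filter. We give a simpler proof. Given a graph, consider the filter that observes two vertices, promised to be equal or adjacent, and reports whether they differ. This filter needs exactly as many distinct readings as the graph needs colors, and each half of that claim follows in a few lines from the definitions. The equal-or-adjacent question is borrowed from de Wolf's work on communication complexity. The argument recovers both the hardness theorem and its inapproximability corollary. It also shows that they hold for deterministic filters that have two outputs and stop after two observations.

## 1 Introduction

A sensor often draws finer distinctions than the software behind it needs. A designer who knows which distinctions matter can choose a cheaper device. The following small case turns out to contain the computational difficulty of that choice.

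**Example 1.1.** You look after a building in which a cart travels from room to room. A sensor reports the cart's room at noon and again a minute later. In between, the cart either stays where it is or passes through one door. Your program must say whether it moved. You would like to replace the sensor with one that reads only the color of the floor. How many colors of paint must you buy?

If two adjoining rooms share a color, then going from one to the other looks just like standing still. If no two adjoining rooms share a color, then the cart moved exactly when the color changed. So you must solve a graph coloring problem.

Saberifar et al. (2018) formalized the general question as *sensor minimization* and proved it NP-hard, by building a six-state gadget for each edge of a graph and linking the gadgets into a chain. This paper shows that Example 1.1 can take the place of that construction.

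1. In Section 4.1 we prove their hardness theorem and their inapproximability corollary, under their definitions, with set-valued sensor maps allowed. The only results we import are the corresponding hardness results for graph coloring.
2. Our filters make just two observations. In Section 4.2 we show that this number is the threshold: for state-determined, single-outputting filters with explicitly listed labels, the problem with one observation is solvable in polynomial time.

Sections 2 and 3 recall the model. Section 5 compares the proof with earlier ones and credits the idea behind it, and Section 6 concludes.

## 2 Procrustean graphs

All numbered definitions in this paper restate those of Saberifar et al. (2018). Fix disjoint, non-empty sets $U$ of *actions* and $Y$ of *observations*. The actions of a filter are also called its *outputs*.

**Definition 2.1 (p-graph).** A *procrustean graph*, or *p-graph*, is a finite directed graph whose vertices are divided into *action states* and *observation states*. Every edge joins states of opposite kinds. Its label is a subset of $U$ if it leaves an action state, and a subset of $Y$ otherwise. One or more states, all of the same kind, are *initial*.

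**Definition 2.2 (execution).** An *execution* of a p-graph $F$ is a sequence obtained by following a finite directed walk from an initial state and choosing one element of the label at each step. The set of executions is written $\mathcal L(F)$.

Two further terms serve to describe our instances.

**Definition 2.3 (state-determined, single-outputting).** A p-graph is *state-determined* if it has one initial state and the labels leaving each state are pairwise disjoint. It is *single-outputting* if each action state reached by an execution has at most one outgoing edge, and that edge has a singleton label.

A p-graph with both properties is an ordinary deterministic filter.

## 3 Label maps

A change of sensor is modeled by relabeling. One old observation may give rise to several possible new readings.

**Definition 3.1 (observation map).** An *observation map into $K$* assigns to each $y\in Y$ a non-empty set $h(y)\subseteq K$, where $K$ is a set disjoint from $U$. Its *image size* is $\left|\bigcup_{y\in Y}h(y)\right|$. The p-graph $h(F)$ results from $F$ by replacing each observation label $\ell$ with $\bigcup_{y\in\ell}h(y)$.

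Since $F$ and $h(F)$ have the same walks, the definition says:

> $(\ast)$ The executions of $h(F)$ are exactly the sequences obtained from executions of $F$ by replacing each occurrence of an observation $y$ with some element of $h(y)$.

## 4 Destructiveness in filters

A change of sensor is harmless if it leaves the filter's possible answers unchanged. The next definition combines Definitions 5.4 and 5.5 of Saberifar et al. (2018).

**Definition 4.1 (non-destructive).** For an execution $s=e_1\cdots e_m$ of $F$ that ends in an observation, let

$$
\begin{aligned}
\operatorname{Out}(s)&=\{u : su\in\mathcal L(F)\},\\
\operatorname{Out}_h(s)&=\{u : f_1\cdots f_m u\in\mathcal L(h(F))\text{ for some } f_1,\dots,f_m\text{ with } f_i\in h(e_i)\text{ whenever } e_i\in Y\}.
\end{aligned}
$$

The map $h$ is *non-destructive* for $F$ if $\operatorname{Out}_h(s)=\operatorname{Out}(s)$ for every such $s$.

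### 4.1 Hardness

**Definition 4.2 (sensor minimization).** The *sensor minimization decision problem* takes a p-graph $F$ and an integer $n$, and asks whether $F$ has a non-destructive observation map into a set of at most $n$ elements.

We now write Example 1.1 as a p-graph. Let $G=(V,E)$ be a simple graph with $V\neq\varnothing$. Take $Y=V$ and two new symbols as outputs, $U=\{\mathsf{no},\mathsf{yes}\}$. Write $d(x,x')=\mathsf{no}$ if $x=x'$, and $d(x,x')=\mathsf{yes}$ otherwise. Our filter $F_G$ has as its executions the prefixes of the sequences

$$
\mathsf{no}\;\;v\;\;\mathsf{no}\;\;w\;\;d(v,w),
\qquad\text{where } v,w\in V \text{ are equal or adjacent.}
\tag{1}
$$

To realize it, use the following edges for each $v\in V$. Here $p$ is the initial action state, $N(v)$ is the set of neighbors of $v$, and edges not involving $v$ are included only once.

$$
p\xrightarrow{\{\mathsf{no}\}}r\xrightarrow{\{v\}}a_v\xrightarrow{\{\mathsf{no}\}}q_v,
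\qquad
q_v\xrightarrow{\{v\}}b\xrightarrow{\{\mathsf{no}\}}z,
\qquad
q_v\xrightarrow{N(v)}b'\xrightarrow{\{\mathsf{yes}\}}z.
$$

This p-graph is state-determined and single-outputting. It has $2|V|+5$ states and can be written down, labels included, in linear time.

**Theorem 4.1 (hardness).** *The sensor minimization decision problem is NP-hard. This holds even for $n=3$ and for state-determined, single-outputting p-graphs with two outputs and at most two observations in any execution.*

*Proof.* We show that $F_G$ has a non-destructive map into a set $K$ if and only if $G$ has a proper coloring with colors from $K$. The theorem follows because graph 3-colorability is NP-complete (Garey and Johnson, 1979).

Let $h$ be a non-destructive map into $K$, and choose any $c(v)\in h(v)$ for each vertex $v$. Suppose that $c(v)=c(w)=k$ for some edge $vw$. By $(\ast)$, the execution $\mathsf{no}\;v\;\mathsf{no}\;w\;\mathsf{yes}$ of $F_G$ gives the execution $\mathsf{no}\;k\;\mathsf{no}\;k\;\mathsf{yes}$ of $h(F_G)$. For $s=\mathsf{no}\;v\;\mathsf{no}\;v$ we then have $\mathsf{yes}\in\operatorname{Out}_h(s)$ but $\operatorname{Out}(s)=\{\mathsf{no}\}$, a contradiction. So $c$ is proper.

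Conversely, let $c:V\to K$ be proper, and put $h(v)=\{c(v)\}$. For equal or adjacent $v,w$ we have $d(v,w)=d(c(v),c(w))$. Thus, by (1) and $(\ast)$, the filter $h(F_G)$ obeys the same rule as $F_G$: after one reading it outputs $\mathsf{no}$, and after two readings $k,k'$ it outputs $d(k,k')$. For $s=\mathsf{no}\;v$, both $\operatorname{Out}_h(s)$ and $\operatorname{Out}(s)$ therefore equal $\{\mathsf{no}\}$. For an execution $s=\mathsf{no}\;v\;\mathsf{no}\;w$,

$$
\operatorname{Out}_h(s)=\{d(c(v),c(w))\}=\{d(v,w)\}=\operatorname{Out}(s).
$$

So $h$ is non-destructive. $\square$

The equivalence holds for every $K$, so it also transfers hardness of approximation.

**Corollary 4.1.1 (inapproximability).** *For every fixed $0<\epsilon<1$, it is NP-hard to approximate the least image size of a non-destructive observation map within a factor $|Y|^{1-\epsilon}$. This holds even for the class of p-graphs in Theorem 4.1, with $Y$ finite.*

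*Proof.* Zuckerman (2007) proved that, for every such $\epsilon$, it is NP-hard to approximate the chromatic number $\chi(G)$ within $|V|^{1-\epsilon}$. For $F_G$ we have $|Y|=|V|$, and the preceding proof shows that the least image size is $\chi(G)$. It also turns any non-destructive map of image size $t$ into a proper coloring with at most $t$ colors. $\square$

### 4.2 Filters with one observation

The proof above is complete. We add that, unless $\mathrm P=\mathrm{NP}$, no reduction to filters of this kind can use fewer observations per execution.

**Theorem 4.2 (one observation is easy).** *Sensor minimization is solvable in polynomial time for state-determined, single-outputting p-graphs whose labels are explicitly listed and whose executions contain at most one observation.*

*Proof.* Let $Y_0$ be the set of observations that occur in some execution. The values of $h$ outside $Y_0$ do not affect destructiveness. In particular, if $Y_0$ is empty, the least image size is $1$.

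Otherwise, each $y\in Y_0$ ends exactly one execution $s_y$, because any action preceding $y$ is the unique initial output. Put $O(y)=\operatorname{Out}(s_y)$. By $(\ast)$,

$$
\operatorname{Out}_h(s_y)=\bigcup\{O(y') : y'\in Y_0,\ h(y')\cap h(y)\neq\varnothing\}.
$$

The condition $h(y')\cap h(y)\neq\varnothing$ is reflexive and symmetric. Hence $h$ is non-destructive exactly when $h(y)$ and $h(y')$ are disjoint for all $y,y'\in Y_0$ with $O(y)\neq O(y')$. One reading for each distinct set $O(y)$ is therefore necessary and sufficient, and these sets can be read directly from the p-graph. $\square$

## 5 Related work

The hardness and inapproximability results are due to Saberifar et al. (2018, Theorem 5.5 and Corollary 5.5.1), whose treatment of sensor maps began in Saberifar et al. (2016). Reducing from graph coloring, with one observation per vertex, is their idea, as is the use of Zuckerman's theorem. What we change is the filter and its verification.

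| | Saberifar et al. (2018) | This paper |
|---|---|---|
| Construction | Order the edges, build a gadget for each, and link consecutive gadgets | Compare two observations |
| States | $6\lvert E\rvert$ | $2\lvert V\rvert+5$ |
| Outputs | $3$ | $2$ |
| Observations in a longest execution | $2\lvert E\rvert-1$ | $2$ |

Their verification passes through two intermediate facts. One is that the map is non-destructive when the relabeled chain remains state-determined, which rests on tracing executions along the whole chain. The other is that a non-destructive set-valued map can be narrowed to a singleton-valued map that is still non-destructive. We need neither. The filter $F_G$ has only two shapes of execution that end in an observation, so Definition 4.1 can be checked as it stands.

The link between the equal-or-adjacent question and coloring is not ours. In communication complexity, the question is known as a *promise equality problem*: two parties each hold a vertex of $G$, with the promise that the vertices are equal or adjacent, and they must decide which. De Wolf (2001, Theorem 8.5.1) observed that its deterministic one-round complexity is $\lceil\log_2\chi(G)\rceil$. Briët et al. (2015) give an account of this result and show that further rounds do not help. Earlier, Witsenhausen (1976) related chromatic numbers to zero-error coding with side information. Our contribution is to notice that promise equality is itself a filter, with the two vertices arriving in succession through one sensor, and that it yields the sensor minimization theorem directly.

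Coloring also underlies several neighboring results. O'Kane and Shell (2017) use it to show that minimizing the *states* of a filter is NP-hard, and Zhang and Shell (2022) examine the sources of that hardness. Zhang and Shell (2024, Theorem 18) adapt the original sensor minimization reduction, again with three outputs, to a problem about sensors that report changes. Toyos-Marfurt and Kuznetsov (2026) use coloring to prove hardness of minimizing encodings in iterated distributed protocols.

## 6 Conclusion

Sensor minimization is NP-hard already for a filter that looks twice and says whether anything moved. For that filter, choosing a sensor with the fewest readings amounts to coloring the floor plan with the fewest colors. Bounding the length of executions by two observations and the number of outputs by two therefore does not make the problem tractable, unless $\mathrm P=\mathrm{NP}$.
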